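\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\midr}{mid}
\newcommand{\LLS}{\mathit{LLS}}
\newcommand{\LEX}{\mathit{LEX}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}

\title{A joint characterisation of the logarithmic least squares and lexicographically optimal completions}
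\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
``\emph{\dots the choice made from any fixed environment $S$ should be independent of the very existence of alternatives outside of $S$.}''
\begin{flushright}
\small (Kenneth J.~Arrow: \emph{Social Choice and Individual Values})
\end{flushright}

\begin{abstract}
\noindent
Almost every inconsistency index leads to its own way of estimating the missing entries of a pairwise comparison matrix. We prove that five axioms, none of which mentions inconsistency, triads, or optimisation, leave exactly two continuous methods: the logarithmic least squares completion and the lexicographically optimal completion of \'Agoston and Csat\'o. The axioms are anonymity, scale invariance, stability under the confirmation of estimates, independence of irrelevant alternatives, and neutrality of internal comparisons. They are logically independent. The first four already force a method to minimise either the geometric consistency index on all matrices or the Koczkodaj index on all matrices. One further requirement decides between the two methods: immunity to copies of alternatives selects the lexicographic one, while compatibility with the aggregation of experts selects logarithmic least squares.

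\medskip\noindent
\textbf{\emph{MSC} class}: 39B22, 90B50, 91B08

\noindent
\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction} \label{Sec1}

\subsubsection*{Missing judgements and inconsistency}

Experts do not always compare all pairs of alternatives, and players do not always meet all their rivals. The unknown entries of a pairwise comparison matrix are then usually chosen to minimise an inconsistency index \citep{Koczkodaj1999}. \citet{Bozoki2010} solve this problem for the eigenvalue-based index of \citet{Saaty1977} and for the geometric consistency index. The latter gives the logarithmic least squares completion. \citet{AgostonCsato2024} start from the index of \citet{Koczkodaj1993} and, following the nucleolus \citep{Schmeidler1969}, minimise the ordered list of triad inconsistencies lexicographically. \citet{FurtadoJohnson2025} show that the worst triad need not deteriorate if the graph of known comparisons is chordal. \citet{CsatoBozoki2026} survey the field.

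\subsubsection*{Choosing a completion method}

Since inconsistency indices abound \citep{Brunelli2018}, so do completion methods. \citet{Tekile2023} compare eleven of them by simulation. The axiomatic result closest to ours is due to \citet{Csato2024}: the lexicographically optimal completion respects the preferences given by a directed acyclic graph, in contrast to the eigenvalue and logarithmic least squares methods \citep{CsatoRonyai2016}. This separates one method from two competitors, but not from all the others. For complete matrices, the logarithmic least squares \emph{weights} have several characterisations \citep{Barzilai1987, Csato2019}. We know of no characterisation of a completion method.

\subsubsection*{Motivation and the main results}

\citet{AgostonCsato2024} recommend their method because it avoids an arbitrary choice among inconsistency indices. Their argument nevertheless takes three things for granted: that inconsistency should be minimised, that it should be measured on triads, and that the worst triad deserves absolute priority. We ask which methods can be justified without any such premise.

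A completion method is here an arbitrary rule that fills in the matrix and depends continuously on the data. Our central requirement concerns two alternatives that have been compared with exactly the same opponents, but not with each other. Their estimated comparison should depend only on their own results.

Together with three elementary axioms, this implies that the method minimises either the geometric consistency index or the Koczkodaj index (Theorem~\ref{Theo2}). With a fifth axiom, \emph{exactly two} methods remain: the logarithmic least squares and the lexicographically optimal completions (Theorem~\ref{Theo1}). Hence triads, the Koczkodaj index, and the lexicographic order are all derived from the axioms.

\subsubsection*{Related ideas}

The result resembles the joint characterisation of leximin and utilitarian rules by \citet{DeschampsGevers1978}, although no ordering or separability is assumed here. Our confirmation axiom is a relative of the reduced game property, which \citet{Sobolev1975} uses to characterise the prenucleolus. The local condition in Theorem~\ref{Theo2} corresponds to the kernel \citep{DavisMaschler1965}, and Proposition~\ref{Prop2} plays the role of the criterion of \citet{Kohlberg1971}. Its proof borrows the comparison of extreme values across a cut from the theory of max-balancing \citep{Schneider1991}.

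\subsubsection*{Practical relevance}

Alternatives with the same opponents appear whenever candidates are judged against a fixed list of benchmarks, for instance, in the best--worst method \citep{Rezaei2015}. Our central axiom prevents the arrival of a third candidate from changing the estimate for the first two. A user who accepts all five axioms has a single decision left, which is described in Corollary~\ref{Cor1}.

\subsubsection*{Structure}

Section~\ref{Sec2} fixes the notation, and Section~\ref{Sec3} states the axioms and the theorems. Section~\ref{Sec4} determines how a single entry can be estimated. Section~\ref{Sec5} gives a criterion for lexicographic optimality, which is used to finish the characterisation in Section~\ref{Sec6}. Section~\ref{Sec7} examines the role of each axiom, and Section~\ref{Sec8} concludes.

\section{Preliminaries} \label{Sec2}

All comparisons are written on the \emph{logarithmic scale}: $a_{ij}$ is the logarithm of the ratio reported for alternatives $i$ and $j$. The set of alternatives $N$ can be any finite set of positive integers with $n = |N| \geq 3$.

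\begin{definition}
\emph{Incomplete pairwise comparison matrix}:
An incomplete pairwise comparison matrix $\mathbf{A} = [a_{ij}]$ on $N$ has a zero diagonal, and for any $i \neq j$, either $a_{ij} = -a_{ji} \in \mathbb{R}$ or both entries are missing. In the first case, $j$ is an \emph{opponent} of $i$, and $\{i,j\}$ is an edge in the graph of $\bA$.
\end{definition}

The graph is assumed to be connected throughout.

\begin{definition}
\emph{Completion method}:
A \emph{completion} of $\bA$ is a skew-symmetric matrix $\bX = [x_{ij}]$ that agrees with the known entries. A \emph{completion method} $F$ assigns a completion $F(\bA)$ to every $\bA$. It is \emph{continuous} if, for each fixed graph, $F(\bA)$ is a continuous function of the known entries.
\end{definition}

In a completion $\bX$, the sum $x_{ik} + x_{kj}$ is an \emph{indirect estimate} of $x_{ij}$. Its error is
\[
\tau(i,k,j) = x_{ik} + x_{kj} - x_{ij}.
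\]
The function $\tau$ is invariant under cyclic shifts of its arguments and changes sign when two of them are exchanged. Furthermore,
\begin{equation} \label{flip}
\tau(i,k,j) + \tau(k,\ell,j) = \tau(i,\ell,j) + \tau(i,k,\ell),
\end{equation}
as both sides equal $x_{ik} + x_{k\ell} + x_{\ell j} - x_{ij}$. The inconsistency of the triad $\{i,j,k\}$ is $|\tau(i,k,j)|$. The Koczkodaj index of $\bX$ is $1 - \exp(-\max|\tau|)$.

\begin{definition}
\emph{Logarithmic least squares completion}:
Let $\mathbf{w}$ minimise the sum of $(a_{ij} - w_i + w_j)^2$ over the known entries. In $\LLS(\bA)$, each missing entry is $w_i - w_j$.
\end{definition}

This completion is unique and minimises the geometric consistency index \citep{Bozoki2010}. The vector $\mathbf{w}$ is optimal if and only if
\begin{equation} \label{normal}
\sum_{k \text{ is an opponent of } i} (a_{ik} - w_i + w_k) = 0 \qquad \text{for all } i \in N.
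\end{equation}

\begin{definition}
\emph{Lexicographically optimal completion}:
List the triad inconsistencies of each completion from the largest to the smallest. The completion with the lexicographically smallest list is $\LEX(\bA)$.
\end{definition}

It is unique because the graph is connected \citep[Theorem~1]{AgostonCsato2024}.

For a finite family of numbers, $\mean$ denotes the arithmetic mean, and $\midr = (\max + \min)/2$ denotes the \emph{midrange}.

\section{Five axioms and two methods} \label{Sec3}

\begin{axiom}
\emph{Anonymity} ($ANO$):
If the alternatives are renamed by a bijection $N \to N'$, then the estimates are renamed in the same way.
\end{axiom}

\begin{axiom}
\emph{Scale invariance} ($SI$):
Let $\lambda > 0$ and $\mathbf{c} \in \mathbb{R}^N$. If every known $a_{ij}$ is replaced by $\lambda a_{ij} + c_i - c_j$, then every estimate $x_{ij}$ is replaced by $\lambda x_{ij} + c_i - c_j$.
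\end{axiom}

On the ratio scale, $\lambda$ raises all judgements to a common power, and $c_i$ changes the unit in which alternative $i$ is measured.

\begin{axiom}
\emph{Confirmation} ($CON$):
If $\bA'$ is obtained from $\bA$ by filling some missing entries with their values in $F(\bA)$, then $F(\bA') = F(\bA)$.
\end{axiom}

Thus, when the expert confirms an estimate, the other estimates are not revised. Any method that selects the unique minimiser of an inconsistency index has this property.

\begin{axiom}
\emph{Independence of irrelevant alternatives} ($IIA$):
Let $\bA$ and $\bA'$ be two matrices, possibly on different sets of alternatives. Suppose that in both of them, each of $i$ and $j$ has the set of opponents $K$. If $a_{ik} = a'_{ik}$ and $a_{jk} = a'_{jk}$ for all $k \in K$, then $F_{ij}(\bA) = F_{ij}(\bA')$.
\end{axiom}

$IIA$ says nothing about alternatives with different opponents, where the strength of these opponents clearly matters.

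\begin{axiom}
\emph{Neutrality of internal comparisons} ($NIC$):
Suppose that the missing entries of both $\bA$ and $\bA'$ are exactly those between two disjoint non-empty sets $U$ and $V$. Suppose also that the two matrices differ only inside $U$ and inside $V$. If $F_{uv}(\bA') = F_{uv}(\bA) + c$ for all $u \in U$ and $v \in V$, then $c = 0$.
\end{axiom}

Think of two leagues that never play against each other. Domestic results may change how individual teams are judged. According to $NIC$, their sole effect cannot be to lift one whole league relative to the other.

\begin{theorem} \label{Theo1}
A continuous completion method satisfies $ANO$, $SI$, $CON$, $IIA$, and $NIC$ if and only if it is $\LLS$ or $\LEX$.
\end{theorem}

The first four axioms are already enough to single out two inconsistency indices.

\begin{theorem} \label{Theo2}
If a continuous completion method $F$ satisfies $ANO$, $SI$, $CON$, and $IIA$, then one of the following holds.
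\begin{enumerate}[label=(\alph*)]
\item $F = \LLS$.
\item For every $\bA$, the matrix $\bX = F(\bA)$ minimises the Koczkodaj index among the completions of $\bA$, and each missing entry satisfies
\begin{equation} \label{local}
x_{ij} = \midr \{ x_{ik} + x_{kj} : k \neq i,j \}.
\end{equation}
\end{enumerate}
\end{theorem}

A small case indicates why there are two solutions.

\begin{example} \label{Examp1}
Candidates $i$, $j$, and $v$ are compared with three benchmarks. Their results are $(1,0,0)$, $(0,0,0)$, and $(0,-1,0)$, respectively. Suppose that each pair of candidates is estimated from its own results, and $x_{ij} = \gamma$. Then $ANO$ and $SI$ give $x_{iv} = 1-\gamma$ and $x_{vj} = -\gamma$.

Confirming the last two values creates a new indirect estimate $1 - 2\gamma$ for $x_{ij}$, and this must have no effect. For $\LLS$, we have $\gamma = 1/3$, so the new estimate agrees with $x_{ij}$. For $\LEX$, we have $\gamma = 1/2$, so the new estimate disagrees with $x_{ij}$ but stays in the range of the old ones. Minimising $\sum \tau^4$ in the absence of $v$ gives $\gamma = 1/(1+\sqrt[3]{2})$, and the new estimate moves the optimum.
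\end{example}

\section{The case of a single missing entry} \label{Sec4}

We first turn Example~\ref{Examp1} into a functional equation. If $f$ is a function on real vectors of arbitrary length and $\br \in \mathbb{R}^q$, let
\[
J(\br) = \{ f(\bu + \br) - f(\bu) : \bu \in \mathbb{R}^q \}.
\]

\begin{lemma} \label{Lemma1}
Under the assumptions of Theorem~\ref{Theo2}, there is a function $f$ such that
\begin{equation} \label{rule}
F_{ij}(\bA) = f \big( (a_{ik} + a_{kj})_{k \in K} \big)
\end{equation}
whenever $i$ and $j$ have the same set of opponents $K$. The function $f$ is continuous and symmetric, $f(\lambda \br + c \mathbf{1}) = \lambda f(\br) + c$ for all $\lambda, c \in \mathbb{R}$, and
\begin{equation} \label{FE}
f(\br, y_1, \dots, y_m) = f(\br) \qquad \text{for all } m \text{ and all } y_1, \dots, y_m \in J(\br).
\end{equation}
\end{lemma}

\begin{proof}
By $IIA$, the estimate depends only on rows $i$ and $j$. Apply $SI$ with $\lambda = 1$, with $c_k = a_{jk}$ for $k \in K$, and with $c_k = 0$ otherwise. The estimate does not change, the known entries in row $j$ become zero, and those in row $i$ become $a_{ik} + a_{kj}$. Now $ANO$ gives \eqref{rule} with a symmetric $f$, which inherits continuity from $F$. Since $F_{ji} = -F_{ij}$, the function $f$ is odd. The formula for $f(\lambda \br + c \mathbf{1})$ then follows from $SI$.

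Let $y_h = f(\bu^h + \br) - f(\bu^h)$ for $1 \leq h \leq m$. Take alternatives $i, j, v_1, \dots, v_m$ that all have the set of opponents $K$, with results $\br, \mathbf{0}, -\bu^1, \dots, -\bu^m$, respectively. By \eqref{rule}, the estimates satisfy $x_{ij} = f(\br)$ and $x_{iv_h} + x_{v_h j} = y_h$. Confirm all estimates except that between $i$ and $j$. In the new matrix, \eqref{rule} gives the estimate $f(\br, y_1, \dots, y_m)$, while $CON$ gives $f(\br)$.
\end{proof}

\begin{proposition} \label{Prop1}
A function with the properties in Lemma~\ref{Lemma1} is either the mean on all vectors or the midrange on all vectors.
\end{proposition}

\begin{proof}
The set $J(\br)$ is a continuous image of $\mathbb{R}^q$, hence an interval. It contains $f(\br)$, does not depend on the order of the coordinates, and satisfies $J(\lambda \br) = \lambda J(\br)$.

\begin{enumerate}[label=\Roman*., wide]
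\item
\emph{The mean of $\br$ belongs to $J(\br)$.}

Let $\br^1, \dots, \br^q$ be the cyclic shifts of $\br \in \mathbb{R}^q$. Put $\be^0 = \mathbf{0}$ and $\be^h = \br^1 + \dots + \br^h$. Each coordinate of $\be^q$ equals $q \mean(\br)$. Therefore, for any $\bz \in \mathbb{R}^q$,
\begin{equation} \label{tele}
\frac{1}{q} \sum_{h=1}^q \left[ f(\bz + \be^{h}) - f(\bz + \be^{h-1}) \right] = \mean(\br).
\end{equation}
The $h$th term of the sum lies in $J(\br^h) = J(\br)$, thus so does the average.

\item
Assume from now on that $f(\bz) \neq \mean(\bz)$ for some $\bz \in \mathbb{R}^q$, and fix this $q \geq 2$. \emph{Then the mean of any $q$ coordinates of any vector belongs to the interval $J$ of that vector.}

After adding a constant to $\bz$, zero lies strictly between $f(\bz)$ and $\mean(\bz)$. By Step~I and continuity, there exists $\eta > 0$ such that $[-\eta, \eta] \subseteq J(\bz + \be)$ whenever $\| \be \|_\infty \leq \eta$. Hence \eqref{FE} gives
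\[
f(\bz + \be, \by) = f(\bz + \be) \qquad \text{if } \| \be \|_\infty \leq \eta \text{ and } \| \by \|_\infty \leq \eta,
\]
whatever the length of $\by$ is.

Consider a vector $(\br, \by)$ with $\br \in \mathbb{R}^q$. By homogeneity, its norm can be assumed to be at most $\eta / q$. The $h$th term in \eqref{tele} then equals
\[
f(\bz + \be^{h-1} + \br^h, \by) - f(\bz + \be^{h-1}, \mathbf{0}) \in J(\br^h, \by) = J(\br, \by).
\]
Consequently, $\mean(\br) \in J(\br, \by)$.

\item
\emph{The function $f$ is the midrange.}

Vectors with distinct coordinates are dense. So it is enough to prove $f(\br) = 0$ if $\br$ has one coordinate $1$, one coordinate $-1$, and all others in $(-1,1)$.

Any $\gamma \in J(\br) \cap (-1,1)$ starts the following process. Let $\alpha_0 = \beta_0 = \gamma$. In round $h = 0,1,\dots$, append $q$ copies of $\alpha_h$ and $q$ copies of $\beta_h$ to the vector, and put
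\[
\alpha_{h+1} = \frac{(q-1)\alpha_h - 1}{q}, \qquad \beta_{h+1} = \frac{(q-1)\beta_h + 1}{q}.
\]
By Step~II, the interval $J$ of the extended vector contains $[\alpha_{h+1}, \beta_{h+1}]$. Thus the value of $f$ never changes. All appended numbers lie in $(-1,1)$, while $\alpha_h \to -1$ and $\beta_h \to 1$.

First run the process from $\gamma = \mean(\br)$ until a vector $\br'$ with $0 \in J(\br')$ is reached. Then run it on $\br'$ from $\gamma = 0$. The second run appends only pairs of opposite numbers. Stop when $\beta_{h+1}$ exceeds the absolute value of each coordinate of $\br'$ other than $\pm 1$, and append the negatives of these coordinates, as \eqref{FE} permits. The final vector is a rearrangement of its own negative. Since $f$ is symmetric and odd, its value is zero. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo2}]
Let $\bX = F(\bA)$. Confirming all estimates but one shows that each missing $x_{ij}$ equals the value of $f$ at its $n-2$ indirect estimates. By Proposition~\ref{Prop1}, there are two cases.

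\emph{The mean}:
Let $w_i = \sum_{k \in N} x_{ik} / n$. For a missing entry, $\sum_k \tau(i,k,j) = 0$, that is, $x_{ij} = w_i - w_j$. Since $\sum_k w_k = 0$, we also have $\sum_{k \in N} (x_{ik} - w_i + w_k) = 0$ for all $i$. The missing entries contribute nothing to this sum, so \eqref{normal} holds and $\bX = \LLS(\bA)$.

\emph{The midrange}:
Now \eqref{local} holds. Let $s = \max |\tau|$, and suppose that a completion $\bY$ has a smaller Koczkodaj index. Then $s > 0$. With $d_{ij} = y_{ij} - x_{ij}$,
\begin{equation} \label{strict}
\tau(i,k,j) = s \quad \text{implies} \quad d_{ik} + d_{kj} < d_{ij}.
\end{equation}
Call an ordered pair \emph{critical} if it is missing and lies in a triad of inconsistency $s$. Such pairs exist by \eqref{strict}. Choose a critical pair $(i,j)$ with the smallest $d_{ij}$. As $(j,i)$ is critical too, $d_{ij} \leq 0$. The set $K = \{ k : \tau(i,k,j) = s \}$ is not empty because of \eqref{local}.

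Let $k \in K$. The pair $(k,j)$ is critical or known, hence $d_{kj} \geq d_{ij}$, and \eqref{strict} gives $d_{ik} < 0$. Thus $(i,k)$ is critical, and $\tau(i,\ell,k) = s$ for some $\ell$. Denote the last equality by $\ell \prec k$.

If both terms on one side of \eqref{flip} equal the maximum $s$, then so do both terms on the other side. Hence the relation $\prec$ is transitive, and it is clearly irreflexive. In particular, $\ell \prec k \prec j$ gives $\ell \in K$. Thus every element of the finite set $K$ has a predecessor in $K$, which is impossible.
\end{proof}

\section{A necessary and sufficient condition for lexicographic optimality} \label{Sec5}

Equations \eqref{local} may have many solutions, as an example in Section~\ref{Sec7} will show. Several entries have to be considered together.

\begin{definition}
\emph{Block}:
A \emph{block} of a completion $\bX$ is a non-empty set $U \times V$ of missing pairs; in particular, $U \cap V = \emptyset$. Its \emph{boundary values} are the numbers $\tau(u,k,v)$ with $u \in U$, $v \in V$, and $k \notin U \cup V$. The block is
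\begin{itemize}
\item \emph{balanced} if the midrange of its boundary values is zero;
\item \emph{flat} if $x_{uv} + x_{u'v'} = x_{uv'} + x_{u'v}$ for all $u,u' \in U$ and $v,v' \in V$.
\end{itemize}
\end{definition}

Boundary values exist since the graph is connected. Condition \eqref{local} says that the blocks with one element are balanced.

\begin{lemma} \label{Lemma2}
Let $\bY = \LEX(\bA)$, and let $\bX \neq \bY$ be a completion with errors $\tau$. Put $d_{ij} = y_{ij} - x_{ij}$. There exists $t > 0$ such that
\begin{equation} \label{descent}
\tau(i,k,j) \geq t \quad \text{implies} \quad d_{ik} + d_{kj} \leq d_{ij},
\end{equation}
and the second inequality is strict for some triple with $\tau(i,k,j) = t$.
\end{lemma}

\begin{proof}
Let $\delta(i,k,j) = d_{ik} + d_{kj} - d_{ij}$. If $\delta$ were identically zero, then $d$ would be additive along paths of known entries, hence zero. So we can define
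\[
\varphi(\varepsilon) = \max \{ |\tau(i,k,j) + \varepsilon \delta(i,k,j)| : \delta(i,k,j) \neq 0 \}.
\]
This convex piecewise linear function has no constant piece, thus it has a unique minimiser. The triads with $\delta = 0$ are the same in all completions $\bX + \varepsilon (\bY - \bX)$. Therefore, a smaller value of $\varphi$ means a lexicographically smaller completion, and the minimiser is $\varepsilon = 1$.

Take $t = \varphi(0) > \varphi(1)$. A triple with $\tau > t$ has $\delta = 0$. Some triple has $\tau = t$ and $\delta \neq 0$, and each such triple has $\delta < 0$ because $\varphi(1) < t$.
\end{proof}

\begin{proposition} \label{Prop2}
All blocks of $\LEX(\bA)$ are balanced. Conversely, if all flat blocks of a completion $\bX$ are balanced, then $\bX = \LEX(\bA)$.
\end{proposition}

\begin{proof}
\emph{Necessity}:
Adding a constant to the entries of a block subtracts it from all boundary values and changes no other triad. Unless the block is balanced, this can reduce the largest inconsistency among the triads that change.

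\emph{Sufficiency}:
Suppose that $\bX \neq \LEX(\bA)$, and take $d$ and $t$ from Lemma~\ref{Lemma2}. We will show that $d$ only shifts blocks whose boundary values are below $t$ in absolute value. Such shifts cannot improve a triad of inconsistency $t$.

Call a pair $(i,j)$ \emph{free} if $d_{ij} \neq 0$. Free pairs are missing. For $s \geq t$, define arcs between free pairs, called \emph{$s$-moves}. If $\tau(i,k,j) \geq s$, then
\begin{itemize}
\item $(i,j) \to (k,j)$ is a \emph{left move} provided that $d_{ik} = 0$;
\item $(i,j) \to (i,k)$ is a \emph{right move} provided that $d_{kj} = 0$.
\end{itemize}
By \eqref{descent}, $d$ does not increase along a move. For the same reason, the new pair is automatically free if $d_{ij} < 0$. Transposing both $\bX$ and $d$ preserves \eqref{descent} and interchanges left and right moves, so each statement below has a \emph{mirror image}.

An \emph{$s$-island} is a flat block of free pairs that is strongly connected by the $s$-moves between its elements, and all of whose boundary values lie in $(-s,s)$. An $s$-island $U \times V$ has the following properties.
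\begin{enumerate}[label=(P\arabic*)]
\item If $(i,j) \in U \times V$ and $|\tau(i,k,j)| \geq s$, then $k \in U \cup V$. Moreover, $k \in U$ if $d_{ik} = 0$, and $k \in V$ if $d_{kj} = 0$.
\item The function $d$ is constant on the island. By (P1), no $s$-move enters or leaves it. Hence two $s$-islands are equal or disjoint.
\item $V \times U$ is an $s$-island too, because reversing both pairs of a move gives a move in the opposite direction.
\item By flatness, a right move inside the island is available in each of its rows. Hence each row is strongly connected by right moves.
\end{enumerate}

We claim that \emph{every free pair lies in an $s$-island for every $s \geq t$}. If $s > \max |\tau|$, then single pairs are islands. Moves and islands change only at the finitely many values of $|\tau|$, so downward induction can be used. Fix such a value $s \geq t$, and assume the claim for all $\sigma > s$.

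The $\sigma$-islands for $\sigma$ slightly above $s$ will be called \emph{atoms}. They partition the free pairs, and (P1) applies to them whenever $|\tau(i,k,j)| > s$. By (P2), each $\sigma$-island with $\sigma > s$ is contained in an atom. Steps~I--IV prove the claim for $s$.

\begin{enumerate}[label=\Roman*., wide]
\item
\emph{Let $(i,j)$ and $(k,j)$ lie in the atoms $U \times V$ and $U' \times V'$, respectively. Suppose that $\tau(i,k,j) \geq s$, $k \notin V$, and $i \notin V'$. Then $V = V'$, and $h(p) = \tau(i,k,p)$ is constant on $V$.}

If the atoms coincide, this follows from flatness. Otherwise, $k \notin U$ and $i \notin U'$, hence $|h| \leq s$ on $V \cup V'$ by (P1). Let $H = \{ p \in V \cap V' : h(p) = s \}$, which contains $j$. By \eqref{flip},
\begin{equation} \label{rows}
\tau(k,q,p) - \tau(i,q,p) = h(q) - h(p) \qquad \text{for all } p,q \in N.
\end{equation}
Let $\sigma$ be the largest of the numbers $|\tau(i,q,p)|$ and $|\tau(k,q,p)|$ with $q \in H$, $p \notin H$, and $d_{pq} = 0$. Such $p$ and $q$ exist by connectedness. Suppose that $\sigma > s$.

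Assume first that the maximum is attained in row $i$. By (P1), a $\sigma$-island contains both $(i,q)$ and $(i,p)$. By (P4), it has a right $\sigma$-move in row $i$ that enters $H$. Thus $q \in H$ and $p \in V \setminus H$ can be chosen with $d_{pq} = 0$ and $\tau(i,q,p) = \sigma$. Now \eqref{rows} gives
\[
\sigma \geq \tau(k,q,p) = \sigma + s - h(p) \geq \sigma.
\]
So $h(p) = s$, and $p \in V'$ by (P1). This contradicts $p \notin H$.

If the maximum is attained in row $k$, take a right $\sigma$-move in row $k$ that leaves $H$. It gives $q \in H$ and $p \in V' \setminus H$ with $d_{pq} = 0$ and $\tau(k,q,p) = -\sigma$. Then $-\sigma \leq \tau(i,q,p) = -\sigma - s + h(p) \leq -\sigma$. So $h(p) = s$ and $p \in V$, which is the same contradiction.

Consequently, $\sigma \leq s$. None of the right moves that connect row $i$ of the first atom or row $k$ of the second can leave $H$, hence $V = H = V'$.

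\item
\emph{In the situation of Step~I, let $(i,\ell) \to (i,j)$ be a right $s$-move. Let $U'' \times V''$ be the atom of $(i,\ell)$, and suppose that $k \notin V''$. Then $h(\ell) = h(j)$.}

By Step~I, it can be assumed that $\ell \notin V'$. As $d_{\ell j} = 0$, property (P1) for the pair $(k,j)$ implies $\tau(k,j,\ell) \leq s \leq \tau(i,j,\ell)$. Thus $h(j) \leq h(\ell)$ by \eqref{rows}.

If this inequality is strict, then $h(\ell) > s$, hence $k \in U''$. The mirror image of Step~I applies to the pairs $(i,\ell)$ and $(i,j)$ because $d_{j\ell} = 0$. It shows that $\tau(\cdot,j,\ell)$ is constant on $U''$. Then \eqref{rows} gives $h(\ell) = h(j)$, a contradiction.

\item
Suppose that some free pairs lie in no $s$-island, and call them \emph{stray}. By (P3), the minimum of $d$ over the stray pairs is negative. By (P2), no $s$-move leaves the set of stray pairs attaining this minimum. Choose a non-empty strongly connected subset $C$ of this set that is not left by any $s$-move. Note that $C$ contains the atom of each of its elements. \emph{We show that $C$ is a flat block.}

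Consider a right move followed by a left move in $C$, say $(i,\ell) \to (i,j) \to (k,j)$. Since $d_{ik} = 0$, the conditions of Steps~I and II hold. Hence $\tau(i,k,\ell) = \tau(i,k,j)$, and $\tau(k,j,\ell) = \tau(i,j,\ell)$ by \eqref{rows}. Therefore, $(i,\ell) \to (k,\ell) \to (k,j)$ are moves as well, and
\begin{equation} \label{square}
x_{i\ell} + x_{kj} = x_{ij} + x_{k\ell}.
\end{equation}
By the mirror image, a left move followed by a right move can be exchanged in the same way.

Take a walk through all pairs of $C$. Let its left moves visit the rows $u_0, u_1, \dots$ and its right moves visit the columns $v_0, v_1, \dots$ in this order. Repeated exchanges show that every interleaving of the two sequences is a walk in $C$. Thus $C = U \times V$, where $U$ and $V$ now denote the sets of these rows and columns. Equation \eqref{square} holds for any two consecutive rows and any two consecutive columns, and summation gives flatness.

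\item
\emph{The block $C = U \times V$ is an $s$-island.}

Since $C$ is balanced, it is enough to prove that the set
\[
W = \{ k \notin U \cup V : \tau(u,k,v) \geq s \text{ for some } (u,v) \in C \}
\]
is empty. Take such a triple $(u,k,v)$. Then $\tau(u,k,v) = s$ by (P1), and $d_{uk} + d_{kv} \leq d_{uv} < 0$. Neither $d_{uk}$ nor $d_{kv}$ is zero, since otherwise a move would leave $C$.

If $d_{uk} > 0$, then $d_{kv} < d_{uv}$, so $(k,v)$ lies in an $s$-island. By (P1), that island contains $(u,v)$ or $(k,u)$. The first pair is stray, and the second would give $d_{uk} + d_{kv} = 0$. Hence $d_{uk} < 0$, and analogously $d_{kv} < 0$.

The conditions of Steps~I and II now hold for the triple $(u,k,v)$ and any right move of $C$ into $(u,v)$. Indeed, $k$ is not a column of any atom in $C$, and $u$ is not a column of the atom of $(k,v)$ because $d_{ku} > 0 > d_{kv}$. The mirror image covers the left moves. So the equality $\tau(u,k,v) = s$ spreads backwards along all moves of $C$, and
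\begin{equation} \label{tight}
\tau(u,k,v) = s \qquad \text{for all } u \in U, \ k \in W, \ v \in V.
\end{equation}
In particular, $d_{uk} < 0$ for all $u \in U$ and $k \in W$. Thus $U \times W$ is a block, and it is flat by \eqref{tight}.

This block has the boundary value $\tau(u,v,k) = -s$. As it is balanced, there are $u \in U$, $k \in W$, and $\ell \notin U \cup W$ with $\tau(u,\ell,k) \geq s$. By \eqref{tight}, $\ell \notin V$. Fix $v \in V$. Then $\tau(u,\ell,v) < s$ since $\ell \notin W$, whereas \eqref{flip} gives
\[
\tau(u,\ell,v) + \tau(\ell,k,v) = \tau(u,k,v) + \tau(u,\ell,k) \geq 2s.
\]
Thus $\tau(\ell,k,v) > s$, and $\ell$ is a row or a column of the atom of $(k,v)$. By Step~I, the columns of this atom belong to $V$, so $\ell$ is a row. Equivalently, $\ell$ is a column of the atom of $(v,k)$.

Finally, apply Step~I to the triple $(v,u,k)$. Its conditions hold because the atom of $(u,v)$ contains neither $(k,v)$ nor $(u,k)$. We obtain $\tau(v,u,\ell) = \tau(v,u,k) = s$, which contradicts $\tau(u,\ell,v) < s$.

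Hence $W$ is empty and $C$ is an $s$-island. As $C$ consists of stray pairs, this contradiction proves the claim.

\item
\emph{The claim for $s = t$ contradicts Lemma~\ref{Lemma2}.}

Take a triple with $\tau(i,k,j) = t$ and $d_{ik} + d_{kj} < d_{ij}$. After a cyclic shift, $(i,j)$ is free. Let $U \times V$ be its $t$-island. By (P1) and mirror symmetry, we may assume that $k \in U$. Then $d_{kj} = d_{ij}$, so $(i,k)$ is free. Its $t$-island contains $(i,j)$ or $(j,k)$ by (P1), hence it is $U \times V$ or $V \times U$. This is impossible since both $i$ and $k$ belong to $U$. \qedhere
\end{enumerate}
\end{proof}

\section{The proof of the characterisation} \label{Sec6}

\begin{proposition} \label{Prop3}
The methods $\LLS$ and $\LEX$ are continuous and satisfy the five axioms.
\end{proposition}

\begin{proof}
For both methods, $ANO$ and $SI$ follow from the definitions and uniqueness.

\emph{Logarithmic least squares}:
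The method is linear by \eqref{normal}, hence continuous. Confirming an estimate adds zero terms to \eqref{normal}, which gives $CON$. If $i$ and $j$ have the same opponents $K$, then subtracting their equations yields $w_i - w_j = \mean_{k \in K} (a_{ik} + a_{kj})$, which gives $IIA$.

In the setting of $NIC$, sum \eqref{normal} over $U$ and over $V$. The internal terms cancel. Consequently, the mean of the estimates on $U \times V$ is the mean of $a_{uk} + a_{kv}$ over $u \in U$, $v \in V$, and $k \notin U \cup V$. This number is the same for $\bA$ and $\bA'$.

\emph{Lexicographic optimisation}:
An optimal completion stays optimal among fewer completions, which gives $CON$. In the setting of $NIC$, the boundary values of $U \times V$ in the two completions differ by $c$. Both blocks are balanced, so $c = 0$.

If all known entries are at most $M$ in absolute value, then filling in zeros gives $\max |\tau| \leq 3M$. The same bound holds for $\LEX(\bA)$, and following a path of known entries shows that all estimates are at most $4nM$ in absolute value. The balance of all blocks is preserved under limits. By Proposition~\ref{Prop2}, $\LEX$ is therefore a locally bounded map with a closed graph, that is, continuous.

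For $IIA$, let $i$ and $j$ have the same opponents $K$, and put $g(\ell) = \tau(i,\ell,j)$ in $\LEX(\bA)$. The pair $(i,j)$ is balanced, so $\max g = -\min g = \rho$ for some $\rho \geq 0$. We show that both extremes are attained on $K$. This implies $x_{ij} = \midr_{k \in K} (a_{ik} + a_{kj})$, as required.

We may assume that $\rho > 0$. Let $H = \{ \ell : g(\ell) = \rho \}$, and suppose that $H \cap K = \emptyset$. Then $\{i\} \times H$ and $\{j\} \times H$ are balanced blocks. Adding zeros to a family does not change a zero midrange. So both families $\tau(i,p,\ell)$ and $\tau(j,p,\ell)$, indexed by $\ell \in H$ and $p \in N \setminus H$, have midrange zero. However,
\[
\tau(i,p,\ell) - \tau(j,p,\ell) = g(p) - g(\ell) < 0
\]
for all these indices, a contradiction. Exchanging $i$ and $j$ settles the minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theo1}]
One direction is Proposition~\ref{Prop3}. Conversely, let $F \neq \LLS$ be continuous and satisfy the axioms. By Theorem~\ref{Theo2}, all completions chosen by $F$ satisfy \eqref{local}. By Proposition~\ref{Prop2}, it remains to prove that every flat block $U \times V$ of $\bX = F(\bA)$ is balanced.

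\begin{enumerate}[label=\Roman*., wide]
\item
\emph{Neither $U$ nor $V$ has exactly two elements.}

By $CON$, we may assume that only the entries between $U$ and $V$ are missing. By flatness and $SI$, we may assume that $x_{uv} = 0$ on the block. The boundary values are then the numbers $a_{uk} + a_{kv}$. Let the smallest be $c - \rho$ and the largest be $c + \rho$. We need $c = 0$.

Construct $\bA'$ by changing the internal comparisons. If $|U| \geq 3$, arrange $U$ in a cycle. Let $a'_{uu'} = -a'_{u'u} = \rho$ if $u'$ is the successor of $u$, and let all other entries inside $U$ be zero. Do the same for $V$. Put $z_{uv} = F_{uv}(\bA') - c$. By \eqref{local}, $z_{uv}$ is the midrange of the numbers
\[
a'_{uu'} + z_{u'v}, \qquad z_{uv'} + a'_{v'v}, \qquad a_{uk} + a_{kv} - c,
\]
where $u' \in U \setminus \{u\}$, $v' \in V \setminus \{v\}$, and $k \notin U \cup V$.

Suppose that $m = \max z_{uv} > 0$. All listed numbers are at most $m + \rho$. At a pair with $z_{uv} = m$, all of them must therefore be at least $m - \rho$. This gives $z_{u'v} = m$ for the predecessor $u'$ of $u$ (if $|U| \geq 3$) and $z_{uv'} = m$ for the successor $v'$ of $v$ (if $|V| \geq 3$). Hence $z = m$ on the whole block. But some number of the third type equals $-\rho < m - \rho$, a contradiction.

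A negative minimum is excluded in the same way. Thus $F_{uv}(\bA') = F_{uv}(\bA) + c$ on the block, and $NIC$ implies $c = 0$.

\item
\emph{The remaining blocks.}

We use induction on $|U| + |V|$. By symmetry, let $U = \{u,u'\}$. By flatness, $b = \tau(u,u',v)$ is the same for all $v \in V$. The balanced blocks $\{u\} \times V$ and $\{u'\} \times V$ have boundary values $S \cup \{b\}$ and $S' \cup \{-b\}$, where $S \cup S'$ is the set of boundary values of $U \times V$.

Let $m$ be the largest absolute value among all these numbers. If $m > |b|$, then $S$ or $S'$ contains both $m$ and $-m$. If $m = |b|$, then $-b \in S$ and $b \in S'$. In either case, $U \times V$ is balanced. \qedhere
\end{enumerate}
\end{proof}

\section{The role of the axioms and the choice between the two methods} \label{Sec7}

\begin{proposition}
None of the five axioms can be omitted from Theorem~\ref{Theo1}.
\end{proposition}

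\begin{proof}
For each axiom, we give a continuous method other than $\LLS$ and $\LEX$ that satisfies the remaining four.

\emph{Without $ANO$}:
Use least squares with weight $i \cdot j$ on the comparison of $i$ and $j$. The proof of Proposition~\ref{Prop3} applies with weighted means.

\emph{Without $SI$}:
Set each missing entry to zero.

\emph{Without $CON$}:
Sum the known entries along each path from $i$ to $j$ with the fewest edges, and take the mean. In the settings of $IIA$ and $NIC$, these paths have two edges and avoid the comparisons that may change. The method differs from $\LEX$ for a single missing entry. It differs from $\LLS$ on an inconsistent triad with a pendant alternative.

\emph{Without $IIA$}:
Minimise $\sum \tau^4$, which is strictly convex and coercive in the missing entries. $NIC$ holds because shifting $U \times V$ affects only its boundary values, and these do not involve internal comparisons. Example~\ref{Examp1} separates this method from $\LLS$ and $\LEX$.

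\emph{Without $NIC$}:
Call a matrix \emph{special} if its graph consists of a complete graph on $\{o\} \cup T$, where $|T| = 3$, and a fifth alternative $v$ whose only opponent is $o$. Calculate the following numbers in $\LEX(\bA)$:
\begin{itemize}
\item $\gamma$ is one third of the inconsistency of the triad $T$;
\item $\beta = \max_{k \in T} |\tau(v,o,k)|$;
\item $\mu$ is the minimum of $|\midr_{k \neq i,j} \tau(i,k,j)|$ over distinct $i,j \in \{o\} \cup T$.
\end{itemize}
On special matrices, let $F$ add $\eta = \max \{ 0, \min \{ \gamma - \beta, \mu \} \}$ to the three lexicographic estimates $x_{vk}$. Elsewhere, let $F = \LEX$. Continuity, $ANO$, and $SI$ are immediate. $IIA$ holds because no two alternatives of a special matrix have the same opponents.

For $CON$, note first that if a special matrix arises by confirming at least one lexicographic estimate, then $\mu = 0$ and so $\eta = 0$. It remains to consider confirmations in a special matrix with $\eta > 0$. Write $T = \{1,2,3\}$ such that $\tau(1,2,3) = 3\gamma$. The numbers $\tau(v,1,2)$, $\tau(v,2,3)$, $\tau(v,3,1)$ sum to $3\gamma$, so the largest of them exceeds $\beta$. By \eqref{local}, it equals the next one in cyclic order, hence all three equal $\gamma$.

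After the shift, each proper sub-block of $\{v\} \times T$ still has the extreme boundary values $\pm \gamma$. By Proposition~\ref{Prop2}, $F(\bA)$ becomes lexicographically optimal once at least one of its estimates is confirmed. Thus $CON$ holds.

Finally, let $a_{vo} = 0$, $a_{12} = a_{23} = a_{31} = 10$, and $(a_{o1}, a_{o2}, a_{o3}) = (2,-2,1)$. By Proposition~\ref{Prop2}, the lexicographic estimates are zero. Then $\gamma = 10$, $\beta = 2$, and $\mu = 1$. Hence $\eta = 1$ and $F \neq \LEX$.
\end{proof}

Three familiar requirements distinguish the two methods.
\begin{itemize}
\item
\emph{Independence of copies}, motivated by the rank reversal of \citet{BeltonGear1983}. A copy of $i$ is a new alternative $i'$ with $a_{ii'} = 0$ that has the same known and missing entries as $i$ against all others. Adding it should not change the original estimates.
\item
\emph{Absence of ordinal violations} \citep{Csato2024}. Suppose that the known comparisons are the arcs $(i,j)$ of a directed acyclic graph, with a common value $a_{ij} = \alpha > 0$. For each arc, row $i$ of the completion should have a larger sum than row $j$.
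\item
\emph{Aggregation invariance}. If $\bA$ and $\bA'$ have the same graph, then $F((\bA + \bA')/2) = (F(\bA) + F(\bA'))/2$. In other words, completion should commute with the geometric mean aggregation of ratio judgements \citep{AczelSaaty1983}.
\end{itemize}

\begin{corollary} \label{Cor1}
Among the continuous methods that satisfy the five axioms, $\LEX$ is the only one that is independent of copies, as well as the only one without ordinal violations. $\LLS$ is the only one that is aggregation invariant.
\end{corollary}

\begin{proof}
By Theorem~\ref{Theo1}, only two methods need to be checked. Ordinal violations are absent for $\LEX$ \citep[Theorem~1]{Csato2024} and occur for $\LLS$ \citep[Theorem~3.3]{CsatoRonyai2016}. The method $\LLS$ is linear. On the other hand, the average of $(1,0,0)$ and $(0,1,0)$ has midrange $1/4$ instead of $1/2$, so $\LEX$ is not aggregation invariant. A copy can turn the indirect estimates $(0,1)$ into $(0,1,1)$, so $\LLS$ depends on copies.

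Finally, add a copy to $\bA$. By $ANO$, the lexicographic completion of the new matrix is obtained by copying a row and a column in some completion $\bX$ of $\bA$. Suppose that $\bX \neq \bY = \LEX(\bA)$. Copying only repeats triads and creates consistent ones. Hence the function $\varphi$ from the proof of Lemma~\ref{Lemma2} is the same for $\bX, \bY$ and for their enlarged versions. Its unique minimiser would be both $1$ and $0$, a contradiction.
\end{proof}

\section{Conclusions} \label{Sec8}

We have determined all continuous completion methods that satisfy five logically independent axioms. Although the axioms do not refer to inconsistency, they lead to the logarithmic least squares and the lexicographically optimal completions, and to nothing else. This gives a precise meaning to the view of \citet{AgostonCsato2024} that their method is not one arbitrary choice among many. The remaining decision is whether a repeated piece of evidence should be counted again, as in least squares, or only once, as in the lexicographic method.

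Some questions are left open. We do not know whether continuity follows from the other assumptions. The proof of Proposition~\ref{Prop1} uses arbitrarily many alternatives and arbitrary real entries, so more methods may exist for a bounded matrix size or on a discrete scale. Finally, the theorem concerns estimates rather than weights, and it would be useful to find an analogous result for procedures that derive priorities directly from incomplete data.

\end{document}
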